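# Optimal Rates for Affine Inverse-Strongly-Monotone Variational Inequalities in Banach Spaces, with and without the Adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a deterministic method can solve the variational inequality for an affine inverse-strongly-monotone operator on a bounded closed convex subset of a Banach space. The error is measured by the gap function, and the cost by the number $N$ of operator evaluations. In the worst case over all Banach spaces the optimal order is $(\log N)^{-2}$, and it becomes $N^{-1/3}$ if the adjoint of the linear part may also be evaluated. In the worst case over $p$-uniformly convex spaces, $2\le p<\infty$, the two orders are $N^{-2/p}$ and $N^{-(p+2)^2/(p(3p+2))}$. For affine operators that are only Lipschitz and monotone, the adjoint does not improve the worst-case order. We apply the results to linear equations and linear complementarity problems.

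## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. The variational inequality for $A:E\to E^*$ asks for a point $u\in C$ with

$$\langle Au,v-u\rangle\ge0\quad\text{for all }v\in C.\tag{1.1}$$

Equations $Au=0$ and complementarity problems are special cases. For $\alpha>0$, the operator $A$ is *$\alpha$-inverse-strongly-monotone*, or cocoercive, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

In 2008, Iiduka and Takahashi [1] treated such operators by the iteration

$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\tag{1.2}$$

where $J$ is the duality mapping and $\Pi_C$ the generalized projection. Their weak convergence theorem needs a 2-uniformly convex, uniformly smooth space in which $J$ is weakly sequentially continuous. It also needs $\|Ay\|\le\|Ay-Au\|$ for all $y\in C$ and all solutions $u$, which forces $Au=0$.

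In 2009, Chuayjan and Thianwan [2] built the step (1.2) into a hybrid projection method. They obtained strong convergence without weak continuity of $J$, with applications to equations and complementarity problems. The other hypotheses remain, and the admissible step sizes shrink to zero as the 2-uniform convexity deteriorates. It is therefore natural to ask how much of the geometry is needed by the problem itself, whatever method is used.

Several cases are understood. Nemirovski's method [3] has rate $1/N$ for Lipschitz monotone operators when a strongly convex distance-generating function is available. For lower bounds of this order in Hilbert space see [4, 5], and for cocoercive operators see [6]. For smooth convex minimization, the Frank–Wolfe method [7] has rate $1/N$ in every norm, and the optimal rate on $\ell_p$-balls, $2\le p<\infty$, is $N^{-1-2/p}$ [8, 9]. Juditsky and Nemirovski [10] solve affine monotone problems by linear minimization over $C$, but their rate depends on a proximal structure on an auxiliary domain. Recent rates for the Frank–Wolfe iteration applied to (1.1) concern special sets, such as strongly convex sets [11] and polytopes [12].

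We answer the question for affine operators $Ax=Lx+b$, where $L:E\to E^*$ is bounded and linear. The adjoint $L^{\mathsf T}:E\to E^*$ is defined by $\langle L^{\mathsf T}x,y\rangle=\langle Ly,x\rangle$. We consider two conditions, of which the second implies the first:

**(M)** $A$ is affine and monotone, and $\|L\|\le1/\alpha$;

**(I)** $A$ is affine and $\alpha$-inverse-strongly-monotone.

Let $C$ lie in a ball of radius $R$. The error of $x\in C$ is the gap

$$G(x)=\sup_{y\in C}\langle Ax,x-y\rangle.\tag{1.3}$$

It vanishes exactly at the solutions of (1.1). Under (I), every solution $u$ satisfies $\alpha\|Ax-Au\|^2\le G(x)$.

An *$N$-step method* is a deterministic rule that chooses queries $x_1,\dots,x_N\in E$ and then an output in $C$, each in terms of the previous answers. A *direct* method receives $Ax_k$. An *adjoint* method receives both $Ax_k$ and $L^{\mathsf T}x_k$. The method knows $E$, $C$ and $\alpha$, and its other computations are unrestricted. We prove that the optimal worst-case gap has the order of $R^2/\alpha$ times the following quantity.

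| Operators | Methods | $p$-uniformly convex spaces | All Banach spaces |
|---|---|---|---|
| (M) | direct or adjoint | $N^{-2/p}$ | $1$ |
| (I) | direct | $N^{-2/p}$ | $(\log N)^{-2}$ |
| (I) | adjoint | $N^{-\frac{(p+2)^2}{p(3p+2)}}$ | $N^{-1/3}$ |

Each upper bound holds in every space of its column and for every bounded $C$. It requires neither smoothness of the norm nor any assumption on the solutions. Each lower bound holds on the unit ball of a single space. This space is $\ell_1$ in the last column, and a $p$-uniformly convex, uniformly smooth space in the other. Particular spaces may allow better rates, and we do not treat randomized methods.

Thus, for $R=\alpha=1$, accuracy $\varepsilon$ under (I) in a general Banach space costs $\exp(\Theta(\varepsilon^{-1/2}))$ direct evaluations, but only $\Theta(\varepsilon^{-3})$ evaluations with the adjoint. In $p$-uniformly convex spaces, neither inverse strong monotonicity nor the adjoint improves the exponent $2/p$ alone. Together they improve it by $(p-2)/(3p+2)$. This gain vanishes exactly in the 2-uniformly convex setting of [1, 2].

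The orders for $p=2$ are classical, and the upper bound $N^{-2/p}$ follows from known techniques. Our adjoint method nests two accelerated schemes, following the sliding idea of Lan [13] and Lan and Zhou [14]. Our direct method is an analogue of the minimal residual methods of [15], and we analyze it by a Fourier multiplier estimate. The lower bounds use a resisting oracle, as in [4, 9], in interpolation spaces inspired by Pisier [16] and Pisier and Xu [17].

## 2. Preliminaries

By translation and scaling, we assume until Theorem 3.5 that $\alpha=1$ and that $C$ lies in the unit ball. Undoing this normalization multiplies gaps by $R^2/\alpha$. Put

$$S=\tfrac12(L+L^{\mathsf T}),\qquad W=\tfrac12(L-L^{\mathsf T}),\qquad |x|_L=\langle Lx,x\rangle^{1/2},\qquad \Psi(x,y)=\langle Ax,x-y\rangle.$$

Under (M), $|\cdot|_L$ is a Hilbertian seminorm. The function $\Psi$ is affine in $y$. It is a convex quadratic in $x$, with quadratic part $|x|_L^2$. Under (I) we have

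$$\|Lx\|\le|x|_L\le\|x\|,\qquad |\langle Wx,y\rangle|\le2\|x\|\,|y|_L.\tag{2.1}$$

The first inequality is (I), and the second follows from $|x|_L^2\le\|Lx\|\|x\|$. The third follows from $\langle Wx,y\rangle=\langle Sy,x\rangle-\langle Ly,x\rangle$.

For $2\le p<\infty$, the space $E$ is *$p$-uniformly convex* if, for some $\kappa>0$,

$$\Big\|\frac{x+y}2\Big\|^p+\kappa\|x-y\|^p\le\frac{\|x\|^p+\|y\|^p}2\quad\text{for all }x,y\in E.\tag{2.2}$$

This is equivalent to a modulus of convexity of power type $p$; see [18]. In this case we put $\theta=2/p$ and $\Gamma=1+1/\kappa$. For an arbitrary Banach space we put $\theta=0$ and $\Gamma=5$. Constants implied by $\lesssim$ depend only on $\theta$ and $\Gamma$. Both exponents in the last row of the table are values of

$$\sigma(\theta)=\frac{(1+\theta)^2}{3+\theta}=\theta+\frac{1-\theta}{3+\theta}.$$

A *leader rule with parameters $(n,\mu)$* receives $g_1,\dots,g_n\in E^*$ one at a time. It starts at a point $z_0\in C$ and responds to $g_k$ with a point $z_k\in C$. If $\theta>0$, then $z_k$ minimizes

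$$H_k(z)=\kappa^{-1}\mu n^{1-\theta}\|z\|^p+\sum_{j\le k}\langle g_j,z\rangle$$

over $C$, for $0\le k\le n$. If $\theta=0$, the first term is omitted and $z_k$ is chosen with $H_k(z_k)\le\inf_CH_k+\mu$.

The next two lemmas are versions of standard estimates from online optimization [19, 20].

**Lemma 2.1.** *For every $y\in C$, a leader rule with parameters $(n,\mu)$ satisfies*

$$\sum_{k=1}^n\big(\langle g_k,z_k-y\rangle+\mu\|z_k-z_{k-1}\|^2\big)\le\Gamma\mu n^{1-\theta}.$$

*Proof.* Let $\theta>0$. Compare the minimizer $z_{k-1}$ of $H_{k-1}$ with $(z_{k-1}+z_k)/2$. By (2.2),

$$H_k(z_k)\ge H_{k-1}(z_{k-1})+\langle g_k,z_k\rangle+\mu n^{1-\theta}\|z_k-z_{k-1}\|^p.$$

Sum over $k$ and use $H_0\ge0$, $H_n(z_n)\le H_n(y)$ and $\|y\|\le1$. The claim then follows from $s^2\le n^{-\theta}+n^{1-\theta}s^p$ for $s\ge0$.

If $\theta=0$, sum the inequalities $\langle g_k,z_k\rangle\le\inf_CH_k-\inf_CH_{k-1}+\mu$ and use $\|z_k-z_{k-1}\|\le2$. ∎

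**Lemma 2.2.** *Let $h_t,\tilde h_t\in E^*$ and $e_t=h_t-\tilde h_t$ for $1\le t\le T$, and let $e_0=0$. Suppose that a leader rule with parameters $(T+1,\mu)$ starts at $y_0$, responds to $\tilde h_t+e_{t-1}$ with $y_t$, and finally responds to $e_T$ with $y_{T+1}$. Then, for $y\in C$,*

$$\sum_{t=1}^T\langle h_t,y_t-y\rangle\le\Gamma\mu(T+1)^{1-\theta}+\sum_{t=0}^T\big(\|e_t\|\|y_{t+1}-y_t\|-\mu\|y_{t+1}-y_t\|^2\big).$$

*Proof.* Denote the inputs by $g_1,\dots,g_{T+1}$. The left side equals $\sum_{t\le T+1}\langle g_t,y_t-y\rangle+\sum_{t\le T}\langle e_t,y_t-y_{t+1}\rangle$. Apply Lemma 2.1. ∎

We now define the spaces for the lower bounds. Let $\mathcal T$ be the set of nonempty finite sequences of positive integers. A *child* of a finite sequence, possibly the empty one, is obtained by appending one term. For $t\in\mathcal T$, let $\chi_t$ be the indicator of the set of nonempty initial segments of $t$, including $t$. Consider the complex spaces

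$$X_0=\Big\{\sum_ta_t\chi_t:\sum_t|a_t|<\infty\Big\},\qquad X_1=\ell_2(\mathcal T),$$

where $X_0$ has the norm $\sum_t|a_t|$. The coefficients are unique, since $a_t$ is the value at $t$ minus the sum of the values at its children. Both spaces embed in $\ell_\infty(\mathcal T)$.

For $0<\theta<1$, let $X_\theta=[X_0,X_1]_\theta$ be the complex interpolation space. For $0\le\theta\le1$, let $E_\theta$ be the real Banach space of real-valued elements of $X_\theta$. Then $E_0$ is isometric to $\ell_1$, and $E_1$ to $\ell_2$.

**Lemma 2.3** ([21, Chapters 4 and 5], [16]). *Let $0\le\theta\le1$.*

1. *If $x\in X_0\cap X_1$, then $\|x\|_{X_\theta}\le\|x\|_{X_0}^{1-\theta}\|x\|_{X_1}^\theta$.*
2. *If a linear or bilinear form in finitely many coordinates has norm at most $a_0$ on $X_0$ and at most $a_1$ on $X_1$, then its norm on $X_\theta$ is at most $a_0^{1-\theta}a_1^\theta$.*
3. *If $\theta=2/p>0$ and $1/p+1/q=1$, then $(x,y)\mapsto(x+y,x-y)$ has norm at most $2^{1/q}$ on both $X_\theta\oplus_pX_\theta$ and $X_\theta\oplus_qX_\theta$.*

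Part 3 is obtained by interpolating between the bound $2$ on $X_0\oplus_\infty X_0$ or $X_0\oplus_1X_0$ and the bound $\sqrt2$ on $X_1\oplus_2X_1$. Its first assertion gives (2.2) with $\kappa=2^{-p}$. Its second gives $\frac12(\|x+y\|+\|x-y\|)\le(1+\|y\|^q)^{1/q}$ when $\|x\|=1$. Hence $E_{2/p}$ is $p$-uniformly convex and uniformly smooth.

For $\xi\in\mathbb C^n$ we set $\xi_{n+1}=0$, write $|\xi|_2$ for the Euclidean norm, and put

$$(\nabla\xi)_j=\xi_j-\xi_{j+1},\qquad V(\xi)=\sum_{j=1}^n|(\nabla\xi)_j|,\qquad |\xi|_*=\max_{j\le n}|\xi_1+\dots+\xi_j|.$$

Summation by parts gives $|\langle g,\xi\rangle|\le|g|_*V(\xi)$. Also $\max_j|\xi_j|\le V(\xi)$. Unit coordinate vectors are written $\mathbf e_j$.

A *chain of length $n$* consists of nodes $t_1,\dots,t_n$ and real functions $\varphi_1,\dots,\varphi_n$ on $\mathcal T$ with the following properties. The node $t_j$ is a child of $t_{j-1}$, where $t_0$ is empty. The function $\varphi_j$ is supported on finitely many children of $t_{j-1}$, and

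$$\varphi_j(t_j)=1,\qquad\sum_{s\ne t_j}\varphi_j(s)^2\le(2n)^{-2}.\tag{2.3}$$

We regard $\varphi_j$ as the functional $x\mapsto\sum_s\varphi_j(s)x(s)$ and put $Ux=(\langle\varphi_j,x\rangle)_{j\le n}$. We let $U^+\xi$ be the function equal to $\xi_j$ at $t_j$ and to zero elsewhere. Then $UU^+\xi=\xi$.

**Lemma 2.4.** (a) *Given $t_{j-1}$ and at most $n$ vectors of $E_\theta$, one can choose $t_j$ and $\varphi_j$ as above so that $\varphi_j$ annihilates these vectors.*

(b) *Every chain satisfies $V(Ux)\le2\|x\|_{X_0}$ and $|Ux|_2\le2\|x\|_{X_1}$. Moreover, for $g,\xi\in\mathbb R^n$,*

$$\|U^*g\|_{E_\theta^*}\le2|g|_*^{1-\theta}|g|_2^\theta,\qquad\|U^+\xi\|_{E_\theta}\le n^{\theta/2}V(\xi).\tag{2.4}$$

*Proof.* (a) Restrict the vectors to the first $D=5n^3$ children of $t_{j-1}$. Let $P$ be the orthogonal projection of $\mathbb R^D$ onto the span of the restrictions. Its trace is at most $n$, so some child $t_j$ satisfies $\delta:=|P\mathbf e_{t_j}|_2^2\le1/(5n^2)$. Take $\varphi_j=(\mathbf e_{t_j}-P\mathbf e_{t_j})/(1-\delta)$. Its value at $t_j$ is 1, and the sum in (2.3) equals $\delta/(1-\delta)\le(2n)^{-2}$.

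(b) The $\varphi_j$ have disjoint supports and Euclidean norms at most 2. This gives the bound on $X_1$.

On $X_0$ it suffices to consider $x=\chi_t$. The vector $(\chi_t(t_j))_j$ consists of ones followed by zeros. Since $\chi_t$ is nonzero at no more than one node of each length, $U\chi_t$ differs from this vector by at most $1/(2n)$ in each coordinate. Hence $V(U\chi_t)\le2$.

The first inequality in (2.4) now follows from Lemma 2.3(2). The second follows from Lemma 2.3(1), because $U^+\xi=\sum_j(\nabla\xi)_j\chi_{t_j}$ and $|\xi|_2\le\sqrt n\,V(\xi)$. ∎

The last lemma reduces the lower bounds to the construction of matrices.

**Lemma 2.5.** *Let $N<n$ and $\beta>0$. Let $M$ be a real $n\times n$ matrix with $M_{ij}=0$ for $i>j+1$. Suppose that $\xi^*,\eta^*\in\mathbb R^n$ satisfy*

$$M\xi^*=\lambda\mathbf e_1\ \text{ with }\lambda\ge1,\qquad M^{\mathsf T}\eta^*\in\mathbb R\mathbf e_n,\qquad\eta_1^*=1.$$

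*For every direct $N$-step method on $E_\theta$ there are a chain and a point $u$ with $\|u\|\le\frac12$ such that, for $Ax=\beta^{-1}U^*MU(x-u)$, the output $\bar x$ satisfies*

$$\|A\bar x\|\ge\frac1{2\beta n^\theta V(\xi^*)V(\eta^*)}.\tag{2.5}$$

*The output may be any point of $E_\theta$. If $M$ is tridiagonal, the same holds for adjoint methods.*

*Proof.* Put $s=(2n^{\theta/2}V(\xi^*))^{-1}$. Once the chain is built, we take $u=sU^+\xi^*$. Then $\|u\|\le\frac12$ and

$$Ax=\beta^{-1}U^*(MUx-s\lambda\mathbf e_1).$$

When the query $x_k$ is made, use Lemma 2.4(a) to choose $t_k$ and a functional $\varphi_k$ annihilating $x_1,\dots,x_k$. All later functionals will annihilate $x_k$ too. Thus $Ux_k$ is already determined and is supported in $\{1,\dots,k-1\}$.

The vector $MUx_k$ is supported in $\{1,\dots,k\}$, and so is $M^{\mathsf T}Ux_k$ in the tridiagonal case. The answers to $x_k$ are therefore known combinations of $\varphi_1,\dots,\varphi_k$, and later choices do not change them.

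After the output is announced, complete the chain with functionals annihilating all queries and $\bar x$. Then $(U\bar x)_n=0$, so

$$\langle A\bar x,U^+\eta^*\rangle=\beta^{-1}\big(\langle U\bar x,M^{\mathsf T}\eta^*\rangle-s\lambda\big)=-s\lambda/\beta.$$

Now (2.4) gives (2.5). ∎

## 3. Main Results

We first give the upper bounds and then prove that they are sharp. The adjoint method rests on the following observation. The function $\Psi$ is strongly convex in $x$ for the seminorm $|\cdot|_L$, and by (2.1) the same seminorm controls the coupling between $x$ and $y$. The adjoint lets us compute the gradient of its square.

**Theorem 3.1.** *Let $A$ satisfy* (I), *and let $T\ge1$ be an integer. Put*

$$m=\lceil T^{2/(1+\theta)}\rceil,\qquad a_t=2t+1,\qquad\tau_k=(2k-1)/k^2.$$

*Let $\mathcal Y$ and $\mathcal Z$ be leader rules with parameters $(T+1,3)$ and $(Tm,4(T+1)^2/m^2)$, respectively, and write $\mathcal Y(g)$ and $\mathcal Z(g)$ for their responses to the next input $g$. Choose $w_0\in C$ and $e_0=0$. For $t=1,\dots,T$, let $z_0=\bar z_0$ be the current point of $\mathcal Z$, which is never restarted, and compute*

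$$\begin{aligned}
&y_t=\mathcal Y(a_tAw_{t-1}+e_{t-1}),\qquad q_t(x)=a_t\Psi(x,y_t)+t^2|x-w_{t-1}|_L^2,\\
&\left.\begin{aligned}
\hat z_k&=(1-\tau_k)\bar z_{k-1}+\tau_kz_{k-1},\\
z_k&=\mathcal Z\big((2k-1)m^{-2}q_t'(\hat z_k)\big),\\
\bar z_k&=(1-\tau_k)\bar z_{k-1}+\tau_kz_k,
\end{aligned}\ \right\}\quad k=1,\dots,m,\\
&x_t=\bar z_m,\qquad w_t=\sum_{k=1}^m\frac{2k-1}{m^2}\hat z_k,\qquad e_t=a_t(Ax_t-Aw_{t-1}).
\end{aligned}\tag{3.1}$$

*This adjoint method makes at most $5T^{(3+\theta)/(1+\theta)}$ queries, all in $C$. The point $\bar x=\sum_ta_tx_t/\sum_ta_t$ satisfies*

$$G(\bar x)\le15\,\Gamma\,T^{-1-\theta}.$$

*Consequently, for $N\ge5$, an adjoint $N$-step method achieves $G(\bar x)\lesssim N^{-\sigma(\theta)}$.*

*Proof.* The argument has four steps.

*Step 1. The number of queries.* We have

$$q_t'(x)=a_t\big(Ax+L^{\mathsf T}(x-y_t)\big)+t^2\big(Ax-Aw_{t-1}+L^{\mathsf T}(x-w_{t-1})\big).$$

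Stage $t$ therefore needs queries only at $w_{t-1}$, $y_t$, $\hat z_1,\dots,\hat z_m$ and $x_t$. The total is $T(m+3)\le5T^{(3+\theta)/(1+\theta)}$.

*Step 2. One stage.* Fix $t$ and $u\in C$. Let $l_k$ be the tangent affine function of $q_t$ at $\hat z_k$. Since $a_t+t^2=(t+1)^2$,

$$q_t(x)=l_k(x)+(t+1)^2|x-\hat z_k|_L^2.\tag{3.2}$$

Note that $\bar z_k-\hat z_k=\tau_k(z_k-z_{k-1})$, $k^2\tau_k^2\le4$ and $k^2(1-\tau_k)=(k-1)^2$. From (3.2) and (2.1) we obtain

$$k^2q_t(\bar z_k)\le(k-1)^2q_t(\bar z_{k-1})+(2k-1)l_k(z_k)+4(t+1)^2\|z_k-z_{k-1}\|^2.$$

By (3.2) again,

$$l_k(z_k)=q_t(u)-(t+1)^2|u-\hat z_k|_L^2+\langle q_t'(\hat z_k),z_k-u\rangle.$$

Sum over $k$, divide by $m^2$, and use the convexity of $|\cdot|_L^2$. This gives

$$q_t(x_t)\le q_t(u)-(t+1)^2|u-w_t|_L^2+\delta_t(u),\tag{3.3}$$

where

$$\delta_t(u)=\sum_{k=1}^m\Big(\frac{2k-1}{m^2}\langle q_t'(\hat z_k),z_k-u\rangle+\frac{4(T+1)^2}{m^2}\|z_k-z_{k-1}\|^2\Big).$$

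*Step 3. Summation over the stages.* Apply Lemma 2.1 to the whole run of $\mathcal Z$. For every $u\in C$,

$$\sum_t\delta_t(u)\le\Delta:=4\Gamma(T+1)^2T^{1-\theta}m^{-1-\theta}.$$

Choose $u=\sum_ta_ty_t/\sum_ta_t$, so that $\sum_ta_t\Psi(u,y_t)=0$. When (3.3) is summed over $t$, the distances to $u$ telescope. Since $|u-w_0|_L^2\le4$, we get

$$\sum_t\big(a_t\Psi(x_t,y_t)+t^2|x_t-w_{t-1}|_L^2\big)\le4+\Delta.\tag{3.4}$$

*Step 4. The gap.* By (2.1), $\|e_t\|\le3t|x_t-w_{t-1}|_L$. Hence $\|e_t\|s-3s^2\le t^2|x_t-w_{t-1}|_L^2$ for all $s\ge0$. Lemma 2.2, with $h_t=a_tAx_t$ and $\tilde h_t=a_tAw_{t-1}$, gives for $y\in C$

$$\sum_ta_t\langle Ax_t,y_t-y\rangle\le3\Gamma(T+1)^{1-\theta}+\sum_tt^2|x_t-w_{t-1}|_L^2.$$

Add (3.4), and use the convexity of $\Psi(\cdot,y)$ together with $\sum_ta_t=T(T+2)$. We find

$$T(T+2)\,G(\bar x)\le4+3\Gamma(T+1)^{1-\theta}+\Delta.$$

Finally, $T(T+2)\ge\frac34(T+1)^2$ and $m^{1+\theta}\ge T^2$. Thus $G(\bar x)\le\frac43\cdot11\,\Gamma T^{-1-\theta}$. Taking the largest $T$ allowed by Step 1 proves the last assertion. ∎

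We turn to direct methods. The first estimate uses the extrapolation idea of Popov [22] in the form of [20]. We include it for completeness.

**Proposition 3.2.** *Let $A$ satisfy* (M), *and let $N\ge2$. A direct $N$-step method achieves $G(\bar x)\le2\Gamma N^{-\theta}$.*

*Proof.* Use Lemma 2.2 with $T=N-1$, $\mu=1$, $\tilde h_t=Ay_{t-1}$ and $h_t=Ay_t$. Since $\|e_t\|\le\|y_t-y_{t-1}\|$, the last sum in that lemma is nonpositive. Hence $\sum_{t=1}^{N-1}\Psi(y_t,y)\le\Gamma N^{1-\theta}$. Take for $\bar x$ the mean of $y_1,\dots,y_{N-1}$. ∎

For $\theta=0$ this gives no convergence. Under (I), the next method converges in every Banach space.

**Theorem 3.3.** *Let $E$ be any Banach space, and let $A$ satisfy* (I). *Choose $x_0\in C$, and then $v_1\in C$ with $\langle Ax_0,v_1\rangle\le\inf_{y\in C}\langle Ax_0,y\rangle+1$. For $n\ge1$, put*

$$\begin{gathered}
C_n=\operatorname{conv}\{v_1,\dots,v_n\},\qquad x_n\in\operatorname*{argmin}_{x\in C_n}G(x),\\
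v_{n+1}\in C\ \text{ such that }\ \min_{x\in C_n}\Psi(x,v_{n+1})\ge\tfrac12G(x_n).
\end{gathered}\tag{3.5}$$

*If $G(x_n)=0$, stop and keep this point. The method is well defined, and computing $x_N$ takes at most $N+1$ evaluations of $A$. With an absolute constant,*

$$G(x_N)\lesssim(\log N)^{-2}\qquad(N\ge2).$$

*Proof.* The argument has five steps.

*Step 1. The method is well defined.* The values $Av_1,\dots,Av_n$ determine $A$, and hence $G$, on the compact set $C_n$. The function $\Psi$ is continuous, convex in $x$ and affine in $y$. The minimax theorem [23] therefore gives

$$G(x_n)=\sup_{y\in C}\min_{x\in C_n}\Psi(x,y),$$

so $v_{n+1}$ exists when $G(x_n)>0$.

Put $\varepsilon_n=G(x_n)$. This sequence is nonincreasing, and $\varepsilon_1\le1+2\|Av_1-Ax_0\|\le5$. We may assume that $N\ge16$ and $\varepsilon:=\varepsilon_N>0$.

*Step 2. For $n<N$ and $x\in C_n$,*

$$20\,\Psi(x,v_{n+1})\ge\varepsilon+|x-x_N|_L^2.\tag{3.6}$$

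Let $x'$ minimize $\Psi(\cdot,v_{n+1})$ on $C_n$. The optimality condition for this quadratic gives

$$\Psi(x,v_{n+1})\ge\tfrac12\varepsilon_n+|x-x'|_L^2.$$

Taking $x=x_n$ shows that $|x_n-x'|_L^2\le\varepsilon_n/2$. Moreover,

$$|x_n-x_N|_L^2=\Psi(x_n,x_N)+\Psi(x_N,x_n)\le2\varepsilon_n.$$

Thus $|x'-x_N|_L^2\le\frac92\varepsilon_n$. It follows that $\varepsilon+|x-x_N|_L^2\le10\varepsilon_n+2|x-x'|_L^2$, which proves (3.6).

*Step 3. The skew part is large at many time scales.* Translate so that $x_N=0$, and write $b=A0$. Now $0\in C$ and $C$ has diameter at most 2. We have $\langle b,y\rangle\ge-\varepsilon\ge-5$ for $y\in C$. Monotonicity gives $\langle b,v_1\rangle\le\Psi(v_1,0)\le5$.

Extend the finite sequence $v_1,\dots,v_N$ by zero to a sequence $v$ on $\mathbb Z$. For $0<\gamma\le\frac12$, let $k_\gamma(j)=\gamma(1-\gamma)^{j-1}$ for $j\ge1$, and $k_\gamma(j)=0$ otherwise. The convolution $z=k_\gamma*v$ takes values in $C$, vanishes at $i\le1$, and satisfies

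$$z_{i+1}-z_i=\gamma(v_i-z_i).\tag{3.7}$$

Define

$$\rho(\gamma)=\varepsilon+\frac1N\sum_{i\in\mathbb Z}|(k_\gamma*v)_i|_L^2.$$

For $2\le i\le N+1$, the point $z_i'=z_i+(1-\gamma)^{i-1}v_1$ belongs to $C_{i-1}$. These points also satisfy (3.7), and $z_2'=v_1$. Therefore

$$\sum_{i=2}^N\langle b,z_i'-v_i\rangle=\gamma^{-1}\langle b,v_1-z_{N+1}'\rangle\le10/\gamma.$$

Sum (3.6), with $x=z_i'$ and $n=i-1$, over $2\le i\le N$. Both $\sum_{i=2}^N\|z_i'-z_i\|$ and $\sum_{i>N}\|z_i\|$ are at most $2/\gamma$, and $\|L\|\le1$. Replacing $z'$ by $z$ and extending the sums to $\mathbb Z$ thus costs $O(1/\gamma)$. We obtain

$$\sum_{i\in\mathbb Z}\langle Lz_i,z_i-v_i\rangle\ge\frac N{20}\rho(\gamma)-O(1/\gamma).\tag{3.8}$$

Expand $|z_{i+1}|_L^2$ by (3.7) and sum over $i$. This shows that the symmetric part contributes

$$\sum_i\langle Sz_i,z_i-v_i\rangle=\frac\gamma2\sum_i|z_i-v_i|_L^2\le2\gamma N+2.$$

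The skew part contributes $B(k_\gamma)$, where, for a summable real sequence $k$,

$$B(k)=\sum_i\langle Wv_i,(k*v)_i\rangle.$$

Put $\gamma_0=N^{-3/4}$ and $\gamma_1=N^{-1/4}$. For $\gamma\in[\gamma_0,\gamma_1]$, inequality (3.8) now gives $B(k_\gamma)\ge N\rho(\gamma)/20-c_0N^{3/4}$, with $c_0$ absolute. If $\varepsilon\le40c_0N^{-1/4}$, the theorem holds. We may therefore assume that

$$B(k_\gamma)\ge\frac N{40}\rho(\gamma)\qquad(\gamma_0\le\gamma\le\gamma_1).\tag{3.9}$$

*Step 4. A joint bound for all slower scales.* By (2.1) and the Cauchy–Schwarz inequality,

$$|B(k)|\le4\sqrt N\Big(\sum_i|(k*v)_i|_L^2\Big)^{1/2}.\tag{3.10}$$

Since $W$ is skew, $\sum_i\langle Wv_i,v_{i-j}\rangle$ is odd in $j$. Hence $B(k)=B(k^{\rm o})$, where $k^{\rm o}$ is the odd part of $k$. Set

$$h_\gamma=\int_{\gamma_0}^\gamma k_s^{\rm o}\,\frac{ds}s.$$

The Fourier transform of $k_s$ is $\hat k_s(\omega)=s/(\mathrm e^{\mathrm i\omega}-1+s)$, and that of $k_s^{\rm o}$ is $\mathrm i\operatorname{Im}\hat k_s$. For $s\le\frac12$ and $|\omega|\le\pi$,

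$$\frac{s^2+\omega^2}5\le|\mathrm e^{\mathrm i\omega}-1+s|^2=s^2+2(1-s)(1-\cos\omega)\le s^2+\omega^2.$$

Consequently, for $\omega\ne0$,

$$|\hat h_\gamma(\omega)|\le5\int_0^\gamma\frac{|\omega|\,ds}{s^2+\omega^2}=5\arctan\frac\gamma{|\omega|}\le\frac{8\gamma}{\sqrt{\gamma^2+\omega^2}}\le8|\hat k_\gamma(\omega)|.$$

The span of the $v_i$, modulo the null space of $|\cdot|_L$, is Euclidean. Plancherel's theorem in this space gives $\sum_i|(h_\gamma*v)_i|_L^2\le64N\rho(\gamma)$. Combining this with (3.9) and (3.10), we obtain

$$I(\gamma):=\int_{\gamma_0}^\gamma\rho(s)\frac{ds}s\le\frac{40}NB(h_\gamma)\le c_1\sqrt{\rho(\gamma)},\qquad c_1=1280.\tag{3.11}$$

*Step 5. Conclusion.* The function $\rho$ is continuous and at least $\varepsilon$. By (3.11),

$$\gamma I'(\gamma)=\rho(\gamma)\ge\tfrac12\big(\varepsilon+c_1^{-2}I(\gamma)^2\big)\quad\text{on }[\gamma_0,\gamma_1].$$

It follows that

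$$\frac12\log N=\log\frac{\gamma_1}{\gamma_0}\le\int_0^\infty\frac{2\,dI}{\varepsilon+c_1^{-2}I^2}=\frac{\pi c_1}{\sqrt\varepsilon}.$$

This is the required estimate. ∎

The next theorem shows that all of these orders are optimal.

**Theorem 3.4.** *Let $0\le\theta\le1$ and $N\ge2$, and let $C$ be the unit ball of $E_\theta$. In each case below, for every $N$-step method of the stated kind there is an operator $A$ of the stated class, with a zero of norm at most $\frac12$, for which the output satisfies*

$$2G(\bar x)\ge\|A\bar x\|\gtrsim r_N.$$

(a) *Adjoint methods and class* (M): $r_N=N^{-\theta}$.

(b) *Adjoint methods and class* (I): $r_N=N^{-\sigma(\theta)}$.

(c) *Direct methods and class* (I): *$r_N=N^{-\theta}$ if $\theta>0$, and $r_N=(\log N)^{-2}$ if $\theta=0$.*

*The lower bound for $\|A\bar x\|$ also holds when the output may lie outside $C$.*

*Proof.* After a common reduction, we construct one matrix for each case.

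*Step 1. Reduction.* If $A$ is monotone, $Au=0$ and $\|u\|\le\frac12$, then

$$G(x)=\langle Ax,x\rangle+\|Ax\|\ge\langle Ax,u\rangle+\|Ax\|\ge\tfrac12\|Ax\|.$$

It therefore suffices to bound $\|A\bar x\|$ by Lemma 2.5. The operator in that lemma satisfies (I) provided that, for every chain,

$$\|U^*M\xi\|^2\le\beta\langle M\xi,\xi\rangle\quad\text{for all }\xi\in\mathbb R^n.\tag{3.12}$$

*Step 2. Proof of (a).* Take $n=N+1$, and define $M$ by

$$\langle M\xi,\eta\rangle=\sum_{j=1}^n\xi_j(\nabla\eta)_j.$$

This matrix is tridiagonal. For real $\xi$,

$$\langle M\xi,\xi\rangle=\tfrac12\xi_1^2+\tfrac12|\nabla\xi|_2^2\ge0.\tag{3.13}$$

The bilinear form is bounded by both $V(\xi)V(\eta)$ and $2|\xi|_2|\eta|_2$. Lemmas 2.3(2) and 2.4(b) give $\|U^*MU\|\le8$, so (M) holds with $\beta=8$.

The vectors $\xi^*=\eta^*=(1,\dots,1)$ satisfy $M\xi^*=\mathbf e_1$, $M^{\mathsf T}\eta^*=\mathbf e_n$ and $V(\xi^*)=V(\eta^*)=1$. Thus $\|A\bar x\|\ge n^{-\theta}/16$.

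*Step 3. Proof of (b).* We add diffusion and absorption to the previous matrix. Take $n=N+1$ and $\nu=n^{(1-\theta)/(3+\theta)}\ge1$. Define the tridiagonal matrix $M$ by

$$(M\xi)_j=F_j-F_{j-1}+\frac{\xi_j}n,\qquad F_j=\xi_j+\nu(\nabla\xi)_j\ \ (1\le j\le n),\qquad F_0=0.$$

By (3.13),

$$\langle M\xi,\xi\rangle\ge\tfrac12\xi_1^2+\nu|\nabla\xi|_2^2+n^{-1}|\xi|_2^2.$$

To verify (3.12), normalize $\langle M\xi,\xi\rangle=1$. Then $|\xi_1|\le\sqrt2$, $|\nabla\xi|_2\le\nu^{-1/2}$ and $|\xi|_2\le\sqrt n$. Also

$$\xi_j^2=\sum_{k\ge j}(\xi_k+\xi_{k+1})(\nabla\xi)_k\le2(n/\nu)^{1/2}.$$

Write $M\xi=\xi_1\mathbf e_1+g+g'+\xi/n$. Here $g_1=0$, $g_j=\xi_j-\xi_{j-1}$ for $j\ge2$, and $g'$ is the vector with partial sums $\nu(\nabla\xi)_j$. We have

$$|g|_*\le3(n/\nu)^{1/4},\qquad|g|_2\le\nu^{-1/2},\qquad|g'|_*,\,|g'|_2\le2\sqrt\nu,\qquad|\xi/n|_*,\,|\xi/n|_2\le1.$$

The choice of $\nu$ gives $(n/\nu)^{(1-\theta)/4}\nu^{-\theta/2}=\sqrt\nu$. Applying (2.4) to the four terms separately, we get

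$$\|U^*M\xi\|\le2\big(\sqrt2+3\sqrt\nu+2\sqrt\nu+1\big)\le15\sqrt\nu.$$

Thus (3.12) holds with $\beta=225\nu$.

To construct $\xi^*$, start from $F_n=1$ and $\xi_{n+1}^*=0$ and solve backwards:

$$\xi_j^*=\frac{F_j+\nu\xi_{j+1}^*}{1+\nu}\ \ (j\ge1),\qquad F_{j-1}=F_j+\frac{\xi_j^*}n\ \ (j\ge2).$$

By induction, $0\le\xi_{j+1}^*\le\xi_j^*\le F_j\le(1+1/n)^{n-j}$. Hence $V(\xi^*)\le3$. Moreover $M\xi^*=\lambda\mathbf e_1$, with $\lambda\ge F_1\ge1$.

To construct $\eta^*$, start from $\eta_1^*=1$ and $d_0=0$ and solve forwards:

$$d_j=\frac{\nu d_{j-1}+\eta_j^*/n}{1+\nu},\qquad\eta_{j+1}^*=\eta_j^*+d_j\qquad(1\le j<n).$$

These equations say exactly that $(M^{\mathsf T}\eta^*)_j=0$ for $j<n$. By induction, $0\le d_j\le\eta_j^*/n$. Hence $\eta^*$ is nondecreasing, $\eta_n^*\le3$ and $V(\eta^*)\le5$.

Lemma 2.5 now gives $\|A\bar x\|\gtrsim(\nu n^\theta)^{-1}=n^{-\sigma(\theta)}$.

*Step 4. Proof of (c).* For direct methods the entries above the diagonal are unrestricted, and we use them to average over every dyadic scale. Choose $n=2^m$ with $N<n\le2N$, and put

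$$\omega_i=2^{-i\theta/2}\ \ (0\le i\le m),\qquad\Lambda=\sum_{i=0}^m\omega_i.$$

Extend $F\in\mathbb R^n$ by zero to $\mathbb Z$. For sequences on $\mathbb Z$, define

$$(P_iF)_j=2^{-i}\sum_{0\le k<2^i}F_{j+k},\qquad(D_iF)_j=F_j-F_{j+2^i}.$$

The formula $\xi_j=\sum_i\omega_i(P_iF)_j$, $1\le j\le n$, defines an upper triangular map $F\mapsto\xi$ with positive diagonal. We may therefore define $M$ by

$$(M\xi)_j=F_j-F_{j-1}\qquad(1\le j\le n).$$

The inverse map $\xi\mapsto F$ is upper triangular, so $M$ has the shape required in Lemma 2.5.

Put $d_i=2^{-i/2}\|D_iF\|_{\ell_2(\mathbb Z)}$. Since $(\nabla\xi)_j=\sum_i\omega_i2^{-i}(D_iF)_j$, summation by parts gives

$$\langle M\xi,\xi\rangle=\sum_jF_j(\nabla\xi)_j=\frac12\sum_i\omega_id_i^2.\tag{3.14}$$

Let $f^i=P_iD_iF$. The Cauchy–Schwarz inequality gives $\sup_j|f_j^i|\le d_i$. Since $D_0f^i=2^{-i}D_iD_iF$, we also have $\|D_0f^i\|_{\ell_2(\mathbb Z)}\le2^{1-i/2}d_i$.

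Next, $P_iF-P_{i+1}F=\frac12f^i$, and $(P_mF)_j=f_j^m$ for $j\ge1$. Hence

$$F_j=\frac12\sum_{i<m}f_j^i+f_j^m\qquad(j\ge1).$$

Define $g^i\in\mathbb R^n$ by $g_1^i=0$ and $g_j^i=f_j^i-f_{j-1}^i$ for $j\ge2$. Then

$$M\xi=F_1\mathbf e_1+\frac12\sum_{i<m}g^i+g^m,$$

where $|F_1|\le d_0$, $|g^i|_*\le2d_i$ and $|g^i|_2\le2^{1-i/2}d_i$. By (2.4),

$$\|U^*M\xi\|\le2d_0+4\sum_i\omega_id_i\le6\sum_i\omega_id_i.$$

The Cauchy–Schwarz inequality and (3.14) now give (3.12) with $\beta=72\Lambda$.

Let $\xi^*$ correspond to $F=(1,\dots,1)$. Then $M\xi^*=\mathbf e_1$. This vector is nonnegative and nonincreasing, so $V(\xi^*)=\xi_1^*=\Lambda$.

Let $\eta^*=(1,\dots,1)$. Then $\langle M\xi,\eta^*\rangle=F_n$, which is a fixed multiple of $\xi_n$. Hence $M^{\mathsf T}\eta^*\in\mathbb R\mathbf e_n$, and $V(\eta^*)=1$. Lemma 2.5 gives

$$\|A\bar x\|\ge\frac1{144\,\Lambda^2n^\theta}.$$

If $\theta>0$, then $\Lambda\le(1-2^{-\theta/2})^{-1}$. If $\theta=0$, then $\Lambda=1+\log_2n$. This proves (c). ∎

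We close with the affine case of the two applications considered in [2]. The normalization $\alpha=R=1$ is now dropped. Let $N\ge5$, and let $r_N$ be the rate in Theorem 3.4(b) for adjoint methods and the rate in Theorem 3.4(c) for direct methods.

The first application is to equations.

**Theorem 3.5.** *Suppose that $A$ satisfies* (I) *and has a zero of norm at most $R$, where $R>0$ is known. An $N$-step method of either kind finds $\bar x\in E$ with*

$$\|A\bar x\|\lesssim\frac R\alpha\,r_N.$$

*In $E_\theta$, no deterministic method of the same kind has a better worst-case order.*

*Proof.* Let $C$ be the ball of radius $2R$ about the origin. As in Step 1 of Theorem 3.4, $G(x)\ge R\|Ax\|$. Apply Theorem 3.1, Proposition 3.2 or Theorem 3.3, as appropriate. Optimality follows from Theorem 3.4 by scaling. ∎

For the second application, let $K\subset E$ be a closed convex cone. The linear complementarity problem asks for $u\in K$ such that $\langle Au,y\rangle\ge0$ for all $y\in K$ and $\langle Au,u\rangle=0$.

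**Theorem 3.6.** *Suppose that $A$ satisfies* (I) *and that the complementarity problem has a solution of norm at most $R$, where $R>0$ is known. An $N$-step method of either kind finds $\bar x\in K$ such that*

$$\langle A\bar x,y\rangle\ge-\varepsilon_N\|y\|\ \ \text{for all }y\in K,\qquad|\langle A\bar x,\bar x\rangle|\le R\,\varepsilon_N,$$

*where $\varepsilon_N\lesssim Rr_N/\alpha$. This order is optimal for $K=E=E_\theta$.*

*Proof.* Take $C=\{x\in K:\|x\|\le2R\}$, and let $\bar x$ be the output of the appropriate method. Put

$$d=\sup\{-\langle A\bar x,y\rangle:y\in K,\ \|y\|\le1\}\ge0.$$

Then $G(\bar x)=\langle A\bar x,\bar x\rangle+2Rd$.

Let $u$ be a solution with $\|u\|\le R$. Monotonicity gives $\langle A\bar x,\bar x-u\rangle\ge\langle Au,\bar x-u\rangle\ge0$, so $\langle A\bar x,\bar x\rangle\ge-Rd$. It follows that $Rd\le G(\bar x)$ and $|\langle A\bar x,\bar x\rangle|\le G(\bar x)$. Take $\varepsilon_N=G(\bar x)/R$.

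When $K=E$ we have $d=\|A\bar x\|$, and Theorem 3.5 gives optimality. ∎
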